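# A short proof of normality and local efficiency for dimension reduction in the secondary analysis of case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Carroll and Ma (2018) proposed an estimator of a regression mean from case-control data that uses kernel regressions on estimated indices. Their main theorem states that it is asymptotically normal and locally efficient. We give a short proof based on one algebraic identity and one Fourier inversion. The proof treats the full-sample estimator directly and needs no sample splitting, higher order bias calculation or convergence rate for the indices. We use part of the original conditions, read uniformly near the true parameters and indices. We also state assumptions that the original argument leaves implicit: a Lipschitz kernel and working score, nondegeneracy, and consistency of the chosen roots. The last is shown to follow from local identification.

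**MSC 2010 subject classifications:** 62G05, 62G20.

**Keywords and phrases:** Case-control study, dimension reduction, Fourier inversion, local efficiency, secondary analysis.

## 1. Introduction

A case-control study samples diseased and non-diseased subjects separately. In a secondary analysis, its data are reused to regress one covariate $Y$ on the others, $X$. The sample does not represent the source population, so the regression must be corrected for the design.

Lin and Zeng (2009) made this correction under a parametric error distribution, and Wei et al. (2013) under homoscedasticity. Ma and Carroll (2016), building on the superpopulation of Ma (2010), specified only the regression mean and allowed an unknown disease rate. Their estimator requires nonparametric regressions on $X$. Liang, Carroll and Ma (2018), hereafter LCM, replaced these by regressions on a few estimated indices. Theorem 1 of LCM states that the resulting estimator is asymptotically normal and locally efficient.

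The only proof known to us is the one sketched by LCM. It splits the data into three parts and goes through five lemmas. These give the bias and variance of the kernel estimators, the limit distribution of the indices, and the effect of inserting the indices into the kernels.

In this paper we use two observations instead. First, the estimating function is a sum of two residuals with estimated multipliers, and it satisfies a single moment identity. This identity centers it among both cases and controls, removes the effect of estimating the disease rate, and yields the information equality. Second, the random error of a kernel sum is a mixture of complex exponentials with small total mass, and so are its powers. A residual average is uniformly small against such mixtures, however they depend on the data.

Several ingredients are borrowed. Ma (2010) obtained a similar compact score in a gene-environment model and stressed the role of centering within each group. That estimated multipliers of a residual have no first order effect is familiar from Carroll (1982) and Newey (1990), and our final expansion follows the scheme of Andrews (1994). Fourier inversion was used for uniform consistency of kernel estimators by Parzen (1962), Bierens (1983) and Andrews (1995). Measuring complexity by Fourier mass is familiar from Barron (1993). Other ways to avoid sample splitting, not used here, are given by Escanciano et al. (2014) and Chen et al. (2022).

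The estimator and the theorem are due to LCM, and only the proof is offered as new. Their listed conditions do not suffice by themselves, since they allow the matrix inverted in the theorem to be singular. We therefore state the nondegeneracy, Lipschitz and consistency assumptions that their argument uses implicitly, and we read their density and smoothness conditions uniformly near the truth. Appendix A.1 gives the exact comparison.

## 2. Methodology

### 2.1. Background

Let $D=1$ for a case and $D=0$ for a control. In the true population,

$$
\mathrm{pr}(D=d\mid X,Y)=H_d=\frac{\exp\{d(\alpha_c+X^{\mathrm T}\alpha_1+Y\alpha_2)\}}{1+\exp(\alpha_c+X^{\mathrm T}\alpha_1+Y\alpha_2)},\tag{2.1}
$$

$$
Y=m(X,\beta)+\epsilon,\qquad E_{\rm true}(\epsilon\mid X)=0.\tag{2.2}
$$

The target is $\theta=(\alpha^{\mathrm T},\beta^{\mathrm T})^{\mathrm T}$, where $\alpha=(\alpha_c,\alpha_1^{\mathrm T},\alpha_2)^{\mathrm T}$. The density $\eta_1$ of $X$, the density $\eta_2$ of $\epsilon$ given $X$, and the disease rate $\pi=\pi_1=1-\pi_0$ are unknown. We observe independent random samples of $N_0$ controls and $N_1$ cases, and put $N=N_0+N_1$.

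### 2.2. Superpopulation Framework and Efficient Score

Let $P_N$ denote the average over all observations and let $\rho_d=N_d/N$. The superpopulation expectation is $E=\sum_d\rho_dE_{\rm true}(\cdot\mid D=d)$, so $P_Ng$ has mean $Eg$. Define

$$
w_d=\pi_d/\rho_d,\qquad w=w_D,\qquad \kappa=(H_0/w_0+H_1/w_1)^{-1},\qquad f_d=\kappa H_d/w_d .
$$

By Bayes' rule, for integrable $g=g(X,Y)$,

$$
E(D\mid X,Y)=f_1,\qquad E(\kappa g)=E(wg)=E_{\rm true}(g).\tag{2.3}
$$

Thus $D-f_1$ is orthogonal to functions of $(X,Y)$, and $\epsilon\kappa$ is orthogonal to functions of $X$.

Posit a mean zero error density $\eta_2^*$, which may be wrong. Let $S^*$ stack $\partial\log H_D/\partial\alpha$ and $\partial\log\eta_2^*(\epsilon,X)/\partial\beta$, let $\mu_s=\sum_df_dS^*|_{D=d}$, and set

$$
\zeta_1=E_{\rm true}(\epsilon^2\kappa\mid X),\qquad \zeta_2=E_{\rm true}(\epsilon\mu_s\mid X),\qquad \zeta_3=E_{\rm true}(\epsilon f_0\mid X).
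$$

With $\langle g\rangle=E(f_0g)/E(f_0)$, the estimating function of Ma and Carroll (2016) is defined by

$$
\begin{gathered}
b_0=\langle f_1\rangle,\qquad c_0=\langle S^*|_{D=0}-\mu_s\rangle,\\
t_1=1/\zeta_1,\qquad t_2=\zeta_2-c_0\zeta_3/b_0,\qquad t_3=-\zeta_3/b_0,\\
u_0=\langle\epsilon\kappa t_1t_2\rangle/(1-\langle\epsilon\kappa t_1t_3\rangle),\qquad a=t_1(t_2+t_3u_0),\\
v_0=\pi_1(u_0+c_0)/b_0,\qquad v_1=-\pi_0(u_0+c_0)/b_0,\\
S^*_{\rm eff}=S^*-\mu_s+\epsilon\kappa a+v_0f_0+v_1f_1-v_D .
\end{gathered}\tag{2.4}
$$

## 3. Approach via Dimension Reduction

### 3.1. Background

Consider the five responses

$$
T_1=\epsilon^2\kappa,\quad T_{21}=\epsilon(f_1-H_1),\quad T_{22}=\epsilon^2(f_1-H_1),\quad T_{23}=\epsilon\,\frac{\partial\log\eta_2^*}{\partial\epsilon},\quad T_3=\epsilon f_0 .
$$

From now on $j$ ranges over these five subscripts, and $\zeta_j=E_{\rm true}(T_j\mid X)$. Then

$$
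\zeta_2=(\zeta_{21},\ \zeta_{21}X^{\mathrm T},\ \zeta_{21}m+\zeta_{22},\ -\zeta_{23}\,\partial m/\partial\beta^{\mathrm T})^{\mathrm T}.\tag{3.1}
$$

Let $z(x)=x$ if $m$ is linear in $x$, and $z(x)=\{x^{\mathrm T},m(x,\beta)\}^{\mathrm T}$ otherwise. The dimension reduction models of LCM say that

$$
\zeta_j(x)\ \text{depends on } x \text{ only through }\ U_j(x)=\gamma_j^{\mathrm T}z(x)\in\mathbb R^\ell ,\tag{3.2}
$$

where the lower square block of $\gamma_j$ is the identity. We write $\gamma$ for the collection of the $\gamma_j$.

### 3.2. Estimation Algorithm

For a kernel $K$ and bandwidth $h$, put

$$
K_j(X,x)=h^{-\ell}K\Big\{\frac{U_j(X)-U_j(x)}h\Big\},\qquad \widehat\zeta_j(x)=\frac{P_N\{wT_jK_j(X,x)\}}{P_N\{wK_j(X,x)\}}.\tag{3.3}
$$

At each trial value of $\theta$, the algorithm of LCM proceeds as follows.

1. Obtain $\widehat\pi$ from $P_N(D-f_1)=0$, and use it in place of $\pi$.
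2. Obtain $\widehat\gamma_j$ from $P_N\{w(T_j-\widehat\zeta_j)(Z^*-\widehat\chi_j)\}=0$. Here $Z^*$ is $z(X)$ without its last $\ell$ entries, and $\widehat\chi_j$ is (3.3) with response $Z^*$. In this step each observation is left out of its own fit.
3. Form $\widehat S^*_{\rm eff}$ from (2.4) and (3.1), using (3.3) at $\widehat\gamma_j$ and replacing $E$ by $P_N$ in $\langle\cdot\rangle$.

With a common index, the $\gamma_j$ are equal and step 2 uses a linear combination of the five residuals.

## 4. Distribution Theory

The regularity conditions R1–R6 are listed in Appendix A.1. Efficiency is meant in the superpopulation sense of Ma (2010), as in LCM.

**Theorem 1.** *Assume (2.1), (2.2), (3.2) and R1–R6, with either different indices or a common index. Let $A$ and $B$ be the limits of $E(\partial S^*_{\rm eff}/\partial\theta^{\mathrm T})$ and $\mathrm{cov}(S^*_{\rm eff})$ as $N\to\infty$. Then the solution $\widehat\theta$ of*

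$$
\sum_{i=1}^N\widehat S^*_{\rm eff}(D_i,X_i,Y_i,\widehat\theta)=0\tag{4.1}
$$

*satisfies*

$$
\sqrt N(\widehat\theta-\theta)\to\mathrm{Normal}\{0,A^{-1}B(A^{-1})^{\mathrm T}\}
$$

*in distribution, whether or not $\eta_2^*$ is correct. If $\eta_2^*=\eta_2$, this covariance equals $B^{-1}$, the semiparametric efficiency bound for (2.1)–(2.2). Thus $\widehat\theta$ is locally efficient.*

The proof is in Appendices A.2 and A.3.

## 5. Discussion

The proof uses step 2 of the algorithm only through the consistency of $\widehat\gamma$. Any other consistent index estimator can be substituted, however slowly it converges. The order of the kernel plays no role, and the lower bound that LCM place on the bandwidth exponent can be replaced by zero.

We retain a lower bound on the index densities. This is a real restriction, especially when imposed on a neighborhood of the true index. Appendix A.4 shows that it is needed only at the truth if the estimates are known to be within $o_p(h)$ of it.

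## Appendix A: Technical Arguments

### A.1. Regularity Conditions

Let $\psi$ be a generic value of $(\theta,\pi,\gamma)$, and let $\mathcal V$ be a small closed ball around the true value $\psi_0$. A subscript $\psi$ means evaluation at $\psi$. A hat marks an estimate evaluated at $\widehat\psi=\{\widehat\theta,\widehat\pi(\widehat\theta),\widehat\gamma(\widehat\theta)\}$. Other quantities are evaluated at $\psi_0$.

All bounds and Lipschitz constants are uniform in $\psi\in\mathcal V$, in $x$ in the support of $X$, and in large $N$, unless a dependence on $N$ is shown. The positive constants $c$ and $C$ may change from line to line.

**R1.** The ratio $N_0/N_1$ has a finite positive limit. The quantities $X$, $E_{\rm true}(\epsilon^4\mid X)$, $m$ and the first two derivatives of $m$ in $\beta$ are bounded.

**R2.** The kernel $K$ is a product of $\ell$ Lipschitz kernels supported in $[-1,1]$, and $h=N^{-\tau}$ with $0<\tau<1/(2\ell)$.

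**R3.** Each $U_{j,\psi}(X)$ has a bounded density, and $E_{\rm true}K_{j,\psi}(X,x)\ge c$. The regression

$$
\zeta_{j,\psi}(u)=\frac{E\{w_\psi T_{j,\psi}\mid U_{j,\psi}(X)=u\}}{E\{w_\psi\mid U_{j,\psi}(X)=u\}}
$$

is bounded and Lipschitz in $(u,\psi)$.

**R4.** Both $|T_{23,\psi}|$ and its Lipschitz constant in $\psi$ are at most $F(X,Y)$, where $E_{\rm true}(F^2\mid X)$ is bounded.

**R5.** The matrix $A$ is nonsingular, and $\zeta_1\ge c$.

**R6.** The chosen roots $\widehat\theta$ and $\widehat\gamma$ are consistent.

These compare with conditions C1–C11 of LCM as follows.

- R1 follows from their C4, C7, C11 and the smoothness of $m$. Indeed $\kappa$ is bounded below, so C4 bounds the fourth moment. Also C7 bounds $E_{\rm true}\{|z(X)-z(X')|^2\mid X\}$ for an independent copy $X'$, so $X$ is bounded.
- R2 is part of C1 and C10, plus the Lipschitz property. Their Lemma 5 differentiates $K$.
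- R3 is a first order version of C2 and C5, read uniformly in $\psi$. The lower bound is stated in the form used by their Lemma 2, which replaces the smoothed density by the density itself. Uniformity in the index is used when their Lemma 4 applies Lemmas 2 and 3 at $\widehat\gamma$. Smoothness in $\psi$ is used in the expansion in their Section A.6.
- R4 is an envelope version of C4 for the working score, which their Section A.6 also differentiates. It follows from R1 for their normal working model.
- R5 ensures that the inverses in the theorem and in (2.4) exist and are bounded.
- R6 is presupposed in their Lemma 4, explicitly for $\widehat\theta$ and implicitly for $\widehat\gamma$. Appendix A.4 derives it from local identification.

### A.2. Background and Technical Results

#### A.2.1. Introduction

We quote two textbook facts. The first is a maximal inequality. Let $t$ range over a set of diameter $\delta$ in a Euclidean space of fixed dimension. If $|g_t|\le G$ and $|g_t-g_{t'}|\le LG|t-t'|$, then the mean of $\sup_t|(P_N-E)g_t|$ is at most

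$$
C\{N^{-1}E(G^2)\log(2+L\delta)\}^{1/2},\tag{A.1}
$$

where $C$ depends only on the dimension. This follows from Theorems 2.7.11 and 2.14.2 of van der Vaart and Wellner (1996), applied to cases and controls separately. If $E(G^2)$ is bounded and $L\delta$ is at most a power of $N$, the supremum is therefore $O_p(e_N)$, where $e_N=(N^{-1}\log N)^{1/2}$.

The second concerns model (2.2) under random sampling. The closed linear span of the scores for $(\eta_1,\eta_2)$ consists of the square integrable $g(X,Y)$ with $E_{\rm true}(g)=0$ and $E_{\rm true}(\epsilon g\mid X)=0$ (Tsiatis, 2006, Section 4.5). As usual, statements about efficiency presuppose a square integrable score for $\theta$.

#### A.2.2. Lemmas

Let $W=(1,X^{\mathrm T},Y,0^{\mathrm T})^{\mathrm T}$, padded with zeros to the length of $\theta$. Put $\xi=\epsilon\kappa$, $R_2=\zeta_2/\zeta_1$ and $R_3=\zeta_3/\zeta_1$. For a vector $\lambda$ and a function $a$, define

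$$
\Psi(\theta,\pi;\lambda,a)=(D-f_1)(W+\lambda)+\xi\,a(X),
$$

in which $(\theta,\pi)$ enters only through $f_1$ and $\xi$.

**Lemma 1.** *We have $S^*_{\rm eff}=\Psi(\theta,\pi;\lambda,a)$, where $a=R_2-\lambda R_3$ and $\lambda$ is the unique solution of the linear equation*

$$
E\{f_0f_1(W+\lambda)\}=E(f_0\xi a).\tag{A.2}
$$

*The same formulas hold for $\widehat S^*_{\rm eff}$, with hats and with $P_N$ in place of $E$. Moreover:*

*(a) $E(S^*_{\rm eff}\mid D)=0$.*

*(b) $E(\partial\Psi/\partial\pi)=0$ and $E(\partial\Psi/\partial\theta^{\mathrm T})=E(\partial S^*_{\rm eff}/\partial\theta^{\mathrm T})$.*

*(c) If $\eta_2^*=\eta_2$, then $S^*_{\rm eff}$ is the efficient score and $A=-B$.*

*Proof.* Put $\lambda=v_0-v_1=(u_0+c_0)/b_0$. The form of $S^*_{\rm eff}$ follows from

$$
S^*-\mu_s=(D-f_1)W,\qquad v_0f_0+v_1f_1-v_D=(D-f_1)\lambda,\qquad t_2+t_3u_0=\zeta_2-\lambda\zeta_3 .
$$

By (2.4), $c_0=-\langle f_1W\rangle$ and $u_0=\langle\xi a\rangle$, so the relation $b_0\lambda-c_0=u_0$ is (A.2). This algebra applies equally to the estimates. The coefficient of $\lambda$ in (A.2) is $E(f_0f_1)+E_{\rm true}(\zeta_3^2/\zeta_1)\ge c$, which gives uniqueness.

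(a) By (2.3), $E(S^*_{\rm eff})=0$. By (2.3) and (A.2),

$$
E\{(1-D)S^*_{\rm eff}\}=-E\{f_0f_1(W+\lambda)\}+E(f_0\xi a)=0 .
$$

(b) Differentiation gives $\pi_0\pi_1\,\partial f_1/\partial\pi=-f_0f_1$ and $\pi_0\pi_1\,\partial\kappa/\partial\pi=\kappa(\pi_0-f_0)$. Hence

$$
\pi_0\pi_1E(\partial\Psi/\partial\pi)=E\{f_0f_1(W+\lambda)\}-E(f_0\xi a)+\pi_0E(\xi a)=0 .
$$

Variations of $\lambda$ and $a$ also contribute terms with mean zero, by (2.3). The dependence of $\pi$, $\lambda$ and $a$ on $\theta$ therefore leaves the expected derivative unchanged.

(c) Sampling conditionally on $D$ subtracts $E(\cdot\mid D)$ from every score. So the score for $\theta$ is $S^*-E(S^*\mid D)$, and the nuisance tangent space is the closure of

$$
\Lambda=\{g-E(g\mid D):\ g=g(X,Y),\ E(g^2)<\infty,\ E_{\rm true}(\epsilon g\mid X)=0\}.
$$

For such $g$, (2.3) gives $E(S^*_{\rm eff}\,g)=E_{\rm true}(a\epsilon g)=0$. Together with (a), this shows that $S^*_{\rm eff}$ is orthogonal to $\Lambda$. Next,

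$$
S^*-S^*_{\rm eff}=g_0+\lambda(1-D),\qquad g_0=\mu_s-\lambda f_0-\xi a,
$$

and $E_{\rm true}(\epsilon g_0\mid X)=\zeta_2-\lambda\zeta_3-\zeta_1a=0$. By (a), the score for $\theta$ differs from $S^*_{\rm eff}$ by $g_0-E(g_0\mid D)$, whose entries lie in $\Lambda$. Thus $S^*_{\rm eff}$ is the efficient score.

Finally, $-\partial\log\kappa/\partial\alpha$ is the $\alpha$-block of $\mu_s$, and integration by parts gives $\zeta_{23}=-1$. Therefore $E(a\,\partial\xi/\partial\theta^{\mathrm T})=-E_{\rm true}(a\zeta_2^{\mathrm T})$, and

$$
\begin{aligned}
E(\partial\Psi/\partial\theta^{\mathrm T})&=-E\{f_0f_1(W+\lambda)W^{\mathrm T}\}-E_{\rm true}(a\zeta_2^{\mathrm T}),\\
\mathrm{cov}(S^*_{\rm eff})&=E\{f_0f_1(W+\lambda)(W+\lambda)^{\mathrm T}\}+E_{\rm true}\{a(\zeta_2-\lambda\zeta_3)^{\mathrm T}\}.
\end{aligned}
$$

Since $E_{\rm true}(a\zeta_3)=E(f_0\xi a)$, these two matrices sum to zero by (A.2). □

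We record one consequence. If $\alpha_2=0$, then $\zeta_{21}=\zeta_3=0$, so the first entries of $a$ and $\lambda$ are $0$ and $-1$. The first row of $A$ then vanishes. This case is allowed by C1–C11 but excluded by R5.

Since $\alpha_2\ne0$ and $X$ is bounded, $|Y|H_0H_1$ is bounded on a small enough $\mathcal V$. Hence $H_d$, $f_d$ and $\kappa$ are bounded and uniformly Lipschitz in $\psi$. Enlarge $F$ so that $F\ge1+\epsilon^2$. Then every $w_\psi T_{j,\psi}$, and its Lipschitz constant in $\psi$, is bounded by $CF$.

**Lemma 2.** *Let $R=(R_2^{\mathrm T},R_3)^{\mathrm T}$. Under (3.2) and R1–R5, for any consistent estimator $\widehat\psi$,*

$$
\sup_x|\widehat R(x)-R(x)|=o_p(1),\qquad P_N\{\xi(\widehat R-R)\}=o_p(N^{-1/2}).
$$

*Proof.* Let $q_j$ and $p_j$ be the means of the numerator and denominator of (3.3) at a fixed $\psi$. Collect these ten means in $Q_\psi(x)$, and write the ten sample averages at $\widehat\psi$ as $Q_{\widehat\psi}(x)+\Delta(x)$. By (3.1),

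$$
\widehat R(x)=\Phi_{\widehat\psi}\{x,\,Q_{\widehat\psi}(x)+\Delta(x)\},
$$

where $\Phi_\psi(x,\cdot)$ is a linear function of the ratios $q_jp_1/(p_jq_1)$. Its coefficients are bounded and Lipschitz in $\psi$. All remainders below are uniform in $x$.

*Step 1: the means.* By R2 and R3, $E|K_{j,\psi}(X,x)|\le C$, and the kernel vanishes unless $|U_{j,\psi}(X)-U_{j,\psi}(x)|\le Ch$. Using (2.3) for $p_j$ and conditioning on the index for $q_j$, we get

$$
p_j=E_{\rm true}K_{j,\psi}(X,x)+O(|\psi-\psi_0|),\qquad q_j=\zeta_{j,\psi}\{U_{j,\psi}(x)\}\,p_j+O(h).
$$

After shrinking $\mathcal V$, the vector $Q_\psi(x)$ therefore stays in a fixed compact box on which $p_j\ge c$ and $q_1\ge c$. Also

$$
\Phi_\psi\{x,Q_\psi(x)\}=R_\psi(x)+O(h),\tag{A.3}
$$

where $R_\psi$ is formed from the $\zeta_{j,\psi}\{U_{j,\psi}(x)\}$ as $R$ is from the $\zeta_j$. It is Lipschitz in $\psi$ by R3, and $R_{\psi_0}=R$ by (3.2). By R2, $Q_\psi(x)$ is Lipschitz in $\psi$ with constant $Ch^{-\ell-1}\le CN$.

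*Step 2: the random error.* Each factor of $K$ is square integrable, and so is its derivative. Plancherel's theorem and the Cauchy–Schwarz inequality, applied to each factor, give

$$
K(u)=\int\check K(s)e^{is^{\mathrm T}u}ds,\qquad \int|\check K|<\infty,\qquad \int_{|s|>N^3}|\check K|=O(N^{-3/2}).
$$

With $T_\psi=T_{j,\psi}$ or $T_\psi=1$, an entry of $\Delta(x)$ is thus the value at $\psi=\widehat\psi$ of

$$
h^{-\ell}\int\check K(s)\,e^{-is^{\mathrm T}U_{j,\psi}(x)/h}\,(P_N-E)\big\{w_\psi T_\psi\, e^{is^{\mathrm T}U_{j,\psi}(X)/h}\big\}\,ds .
$$

The last factor is at most $C(P_N+E)F$ and $h^{-\ell}\le N^{1/2}$, so the region $|s|>N^3$ contributes $O_p(N^{-1})$. By (A.1), the same factor is $O_p(e_N)$ uniformly over $\psi\in\mathcal V$ and $|s|\le N^3$.

Fix $0<\sigma<1/2-\ell\tau$, so that $h^{-\ell}e_N=O(N^{-\sigma})$. Putting $\omega=-\widehat\gamma_js/h$, we see that each entry of $\Delta(x)$ has the form

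$$
\int e^{i\omega^{\mathrm T}z_{\widehat\psi}(x)}\,d\nu(\omega)+O_p(N^{-1}),\qquad \|\nu\|=O_p(N^{-\sigma}).\tag{A.4}
$$

Here $\nu$ is a random complex measure on $\{|\omega|\le CN^4\}$ that does not depend on $x$, and $\|\nu\|$ is its total variation. In particular $\sup_x|\Delta(x)|=O_p(N^{-\sigma})$. With Step 1, this proves the first assertion.

Multiplying two expressions of the form (A.4) convolves their measures. Hence every fixed monomial $\Delta^k$, with multi-index $k\ne0$, also has the form (A.4).

*Step 3: the residual average.* Fix an integer $M\ge1/\sigma$. Taylor's theorem on a slightly larger box gives

$$
\widehat R(x)=\sum_{|k|<M}\phi_{k,\widehat\psi}(x)\,\Delta^k(x)+O_p(N^{-1}),\qquad \phi_{k,\psi}(x)=\frac{\partial_Q^k\Phi_\psi\{x,Q_\psi(x)\}}{k!}.
$$

The functions $\phi_{k,\psi}$ are nonrandom, bounded, and Lipschitz in $\psi$ with constant $CN$. Recall that $\xi$ times any bounded function of $X$ has mean zero. For $k\neq0$, (A.4) and (A.1) give

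$$
\begin{aligned}
|P_N(\xi\phi_{k,\widehat\psi}\Delta^k)|&\le O_p(N^{-\sigma})\sup_{\psi\in\mathcal V,\,|\omega|\le CN^4}\big|P_N\{\xi\phi_{k,\psi}(X)e^{i\omega^{\mathrm T}z_\psi(X)}\}\big|+O_p(N^{-1})\\
&=O_p(N^{-\sigma}e_N).
\end{aligned}
$$

For $k=0$, choose constants $\delta_N\to0$ with $\mathrm{pr}(|\widehat\psi-\psi_0|\le\delta_N)\to1$. Two more uses of (A.1) give

$$
\sup_{\psi\in\mathcal V}|P_N\{\xi(\phi_{0,\psi}-R_\psi)\}|=O_p(he_N),\qquad \sup_{|\psi-\psi_0|\le\delta_N}|P_N\{\xi(R_\psi-R)\}|=O_p(\delta_NN^{-1/2}).
$$

The first takes $G=Ch|\xi|$, by (A.3), and $L=N/h$. The second takes $G=C\delta_N|\xi|$ and $L=1/\delta_N$. All three bounds are $o_p(N^{-1/2})$. □

### A.3. Proof of Theorem 1

Put $r_N=N^{-1/2}+|\widehat\theta-\theta|$. The function $t\mapsto P_Nf_1(\widehat\alpha,t)$ of a trial disease rate $t$ decreases strictly from 1 to 0. At each fixed $t$ it equals $Ef_1(\alpha,t)+o_p(1)$. The latter mean crosses $\rho_1=P_ND$ at $t=\pi$, with slope bounded away from zero. Hence $\widehat\pi$ is consistent, and a Taylor expansion of $P_N(D-f_1)=0$ gives $\widehat\pi-\pi=O_p(r_N)$.

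By R6, Lemma 2 now applies. Its first assertion and the law of large numbers show that the coefficients of the sample version of (A.2) are consistent. Therefore $\widehat\lambda-\lambda=o_p(1)$ and $\sup_x|\widehat a-a|=o_p(1)$. Its second assertion gives

$$
\begin{aligned}
P_N\Psi(\theta,\pi;\widehat\lambda,\widehat a)-P_NS^*_{\rm eff}
&=P_N\{\xi(\widehat R_2-R_2)\}-\widehat\lambda\,P_N\{\xi(\widehat R_3-R_3)\}\\
&\quad+(\widehat\lambda-\lambda)\,P_N(D-f_1-\xi R_3)\\
&=o_p(N^{-1/2}),
\end{aligned}
$$

because the last average has mean zero and variance $O(N^{-1})$.

Equation (4.1) says that $P_N\Psi(\widehat\theta,\widehat\pi;\widehat\lambda,\widehat a)=0$. Expand it in the first two arguments, holding $\widehat\lambda$ and $\widehat a$ at their realized values. For bounded $\lambda$ and $a$, the first and second derivatives of $\Psi$ are bounded by $C(1+\epsilon^2)$ and $C(1+|\epsilon|^3)$, respectively. The law of large numbers and Lemma 1(b) therefore give

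$$
\begin{aligned}
0&=P_NS^*_{\rm eff}+\{A+o_p(1)\}(\widehat\theta-\theta)+o_p(1)(\widehat\pi-\pi)+o_p(N^{-1/2})\\
&=P_NS^*_{\rm eff}+A(\widehat\theta-\theta)+o_p(r_N).
\end{aligned}
$$

By Lemma 1(a), $S^*_{\rm eff}$ has mean zero in each of the two samples, so $\sqrt NP_NS^*_{\rm eff}$ has covariance $\mathrm{cov}(S^*_{\rm eff})$. Its summands are independent with bounded fourth moments. By Lyapunov's theorem it converges to $\mathrm{Normal}(0,B)$.

Since $A$ is nonsingular, the last display gives $r_N=O_p(N^{-1/2})$, and then

$$
\sqrt N(\widehat\theta-\theta)=-A^{-1}\sqrt N\,P_NS^*_{\rm eff}+o_p(1).
$$

This proves asymptotic normality. Local efficiency follows from Lemma 1(c). □

### A.4. Remarks on the Conditions

Neither remark is used in the proof of Theorem 1.

**Remark 1.** Condition R6 follows from local identification. Suppose that the regression condition in R3 also holds for the response $Z^*$, which is included in C5 of LCM. Form the population equations for $(\theta,\pi,\gamma)$ by replacing $P_N$ by $E$ and each kernel regression by its counterpart in R3. Suppose that, on a small enough $\mathcal V$, they stay away from zero outside each neighborhood of $\psi_0$. Then every sequence of roots in $\mathcal V$ is consistent.

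To see this, note that the formulas of Step 1 and the bound (A.4) hold for any $\widehat\psi\in\mathcal V$. Each kernel regression at $\widehat\psi$ is thus uniformly within $o_p(1)$ of its counterpart at $\widehat\psi$. Leaving out one observation changes a kernel average by at most $C(Nh^\ell)^{-1}\max_iF(X_i,Y_i)=O_p(N^{-1/2}h^{-\ell})=o_p(1)$. Applying (A.1) to the remaining averages shows that the population equations are $o_p(1)$ at $\widehat\psi$. Hence $\widehat\psi\to\psi_0$ in probability.

**Remark 2.** If $(\widehat\theta,\widehat\gamma)$ is within $o_p(h)$ of the truth, as root-$N$ consistent estimates are, then R3 is needed only at $\psi_0$. In that case $\widehat\pi-\pi=O_p(r_N)=o_p(h)$ as well, so we may give $\mathcal V$ radius $o(h)$.

On this ball, $K_{j,\psi}$ differs from $K_j$ by $o(h^{-\ell})$. Both vanish outside $\{|U_j(X)-U_j(x)|\le Ch\}$, an event of probability $O(h^\ell)$. Hence $p_j\ge c$, and (3.2) and R4 give $q_j=\zeta_j(x)p_j+O(h)$. Step 1 then holds with $R_\psi=R$, and the rest of the proof is unchanged.
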